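\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\M}{\mathcal M}
\newcommand{\Om}{\Omega}
\newcommand{\gD}{\gamma_D}
\newcommand{\inc}{{\mathrm{inc}}}
\newcommand{\HS}{{\mathrm{HS}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\pair}[2]{\langle#1,#2\rangle_{\times,\Gamma}}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks

\title{FEM-BEM couplings for the time-harmonic Maxwell transmission problem
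with a shape-independent GMRES rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct two FEM-BEM couplings for the time-harmonic Maxwell transmission
problem for which the GMRES convergence factor is bounded in terms of the
material coefficients alone, independently of the interface and the mesh. Their
dense blocks are those of the Costabel coupling, and their preconditioners are
sparse Gram matrices. If the scattering problem is uniquely solvable, they
converge for every asymptotically dense family of $H(\curl)$-conforming finite
element spaces, with no excluded frequencies. The first coupling uses exact
solves with its Gram matrix. It admits all coefficients whose numerical ranges
lie, together with the exterior value, in a compact convex set that omits zero.
For positive coefficients of contrast $q$, it achieves every factor above
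$(\sqrt q-1)/(\sqrt q+1)$, and this threshold is sharp for it. On sufficiently
fine meshes, the rest of the iteration bound involves the shape only through the
volume and the logarithm of the stability constant of the scattering problem.
For uniformly absorbing or electrically small scatterers, the bound is uniform
over all meshes and all shapes of a given volume. The second coupling is
restricted to passive dielectrics that are denser than the exterior medium. It
satisfies a G{\aa}rding inequality on $H(\curl)\times H(\curl)$ without any
Hodge decomposition, and it allows inexact preconditioning.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $\Om\subset\R^3$ be a bounded Lipschitz open set with boundary $\Gamma$,
surrounded by a homogeneous medium with wave number $\kappa>0$. The relative
permittivity $\varepsilon$ and permeability $\mu$ are bounded measurable
$3\times3$ matrix fields, equal to the identity outside $\Om$. Let
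$U^\inc=(E^\inc,H^\inc)$ solve the Maxwell equations of the exterior medium in
$\R^3$. With the magnetic field scaled by the exterior impedance, the total field
$U=(E,H)\in H_{\mathrm{loc}}(\curl,\R^3)^2$ satisfies
\begin{equation}
\label{eq:problem}
\left\{
\begin{aligned}
&\curl E=i\kappa\mu H,\qquad \curl H=-i\kappa\varepsilon E &&\text{in }\R^3,\\
&(H-H^\inc)\times x/|x|-(E-E^\inc)=o(1/|x|) &&\text{as }|x|\to\infty .
\end{aligned}
\right.
\end{equation}
The transmission conditions on $\Gamma$ are part of the choice of space.

A FEM-BEM coupling represents the material by sparse matrices and the exterior
by dense matrices that involve only unknowns on $\Gamma$. On Lipschitz
interfaces, the reference method is the Costabel coupling, analyzed by Hiptmair
\cite{H03} and freed of spurious resonances by Hiptmair and Meury \cite{HM08}.
Related formulations use potentials \cite{SH20} or additional volume integral
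operators \cite{LH24}. These analyses rest on $T$-coercivity: the form becomes
coercive up to a compact term only after a sign change on one part of a
Hodge-type decomposition. The discrete spaces must be compatible with that
decomposition, and the constants depend on $\Om$.

Nguyen, Le and Cools \cite{NLC26} recently reduced the Costabel coupling to the
interface and applied a Calder\'on preconditioner on the barycentric dual mesh,
in the framework of \cite{H06}. For a fixed polyhedron, quasi-uniform meshes and
frequencies outside two resonance sets, they bounded the spectral condition
number independently of the mesh size. They point out that no result links this
bound to GMRES iteration counts, and that the definiteness arguments used for
scalar couplings are unavailable. A sequel \cite{NCL26} proves mesh-independent
GMRES estimates for the electric field integral equation and for an interior
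Maxwell problem, again on a fixed geometry; see also \cite{EJ20}. Robustness with
respect to the geometry has been studied for small perturbations of a given
shape \cite{EJ26}, and shape-explicit constants are known for the Laplacian
\cite{P13}. The 24-pointed pyramid tested in \cite{NLC26} suggests a stronger
question. Can the convergence rate be made independent of the interface, however
sharp its edges, thin its parts or narrow its gaps?

We show that it can, if the boundary matrices of the Costabel coupling are
combined with different sparse blocks. Suppose that Problem \eqref{eq:problem}
is uniquely solvable, and that $1$ and the numerical ranges of $\varepsilon$ and
$\mu$ lie in a compact convex set $\Sigma\not\ni0$. Put
\[
\ell:=\kappa|\Om|^{1/3},
\]
and let $\beta$ be the $L^2$ stability constant of Problem \eqref{eq:problem},
defined in \eqref{eq:beta}. The set $\Sigma$ determines a number
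$\rho_\Sigma<1$, equal to $(\sqrt q-1)/(\sqrt q+1)$ when $\Sigma$ is a real
interval whose endpoints have ratio $q$. Fix $\rho\in(\rho_\Sigma,1)$. For our
first method, the \emph{projected coupling}, preconditioned GMRES reduces the
$L^2$ residual by a factor $\mathrm{tol}$ as soon as the number of steps
satisfies
\begin{equation}
\label{eq:count}
n\ \ge\ \frac{\log(C/\mathrm{tol})+C(\ell^3+\ell^4)\log\beta}{\log(1/\rho)},
\qquad C=C(\Sigma,\rho).
\end{equation}
This holds on all sufficiently fine members of any dense family of conforming
finite element spaces (Theorem \ref{thm:gmres}). The constant $\beta$ and the
required fineness may depend on the scatterer. If the scatterer is uniformly
absorbing or $\ell$ is small, then $\beta$ is bounded independently of the shape
and every mesh is allowed. The threshold $\rho_\Sigma$ is sharp already for
homogeneous dielectrics under plane wave incidence (Theorem \ref{thm:sharp}).
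For passive dielectrics with $\re\varepsilon$ uniformly larger than $1$ and
$\re\mu\ge1$, we also construct a \emph{conforming coupling}. Its form is
coercive up to a compact term on $H(\curl,\Om)^2$, with a coercivity constant
independent of $\Om$ (Theorem \ref{thm:garding}). It has a shape-independent
GMRES rate when preconditioned by the $H(\curl)$ Gram matrix
(Theorem \ref{thm:gmres2}). Neither method needs a dual mesh, shape regularity
or discrete compactness. Their discrete solutions differ from that of the
Costabel coupling.

The starting point is the volume integral equation. It is well known that its
static part lies between $0$ and $I$ on every domain, and that this controls its
spectrum and its $L^2$ discretizations \cite{FP84,R00,vBvE08,CDS12}. The factor
$(\sqrt q-1)/(\sqrt q+1)$ is likewise familiar from periodic composites
\cite{EM99}. Those methods apply a nonlocal operator in the volume. Here the
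same bounds are transferred to FEM-BEM systems through an exact identity between
the volume operator and the Calder\'on projector. Turning volume potentials into
layer potentials by means of particular solutions is the idea of dual
reciprocity \cite{NB83}, and trial spaces obtained by applying a first-order
operator to finite elements occur in the $LL^*$ method \cite{CMMR01}. The
conforming coupling has both $E$ and $H$ as volume unknowns, as in \cite{BJ04}.
It adds a least-squares term to a Galerkin boundary equation, as F\"uhrer, Heuer
and Karkulik \cite{FHK17} did for the Laplacian. The GMRES estimate adapts
Nevanlinna's use of meromorphic resolvents \cite{N96}; compare \cite{B21}.

Section \ref{sec:prelim} collects the operators and two shape-independent
estimates. Section \ref{sec:reform} derives and discretizes the couplings, and
Section \ref{sec:prec} proves the GMRES bounds. Section \ref{sec:examples} treats
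two examples analytically, one showing sharpness and one with a non-Lipschitz
scatterer. Section \ref{sec:concl} lists what remains open.

\section{Preliminaries}
\label{sec:prelim}

Write $L^2:=L^2(\Om)^6$, with norm $\norm{\cdot}$ and inner product
$(\cdot,\cdot)$, linear in the first argument. Define
\[
\M(E,H):=\kappa^{-1}(i\curl H,\,-i\curl E),\qquad L:=\M-I,\qquad
m:=\diag(\varepsilon,\mu),\qquad \chi:=m-I .
\]
The differential equations in \eqref{eq:problem} then read $LU=\chi U$. We equip
$X:=H(\curl,\Om)^2$ with the norm $\norm{U}_X^2:=\norm{U}^2+\norm{\M U}^2$, so
that $\norm{LU}\le\sqrt2\norm{U}_X$. For matrices, $\re$ and $\im$ denote the
Hermitian real and imaginary parts. The Hilbert--Schmidt norm is
$\norm{\cdot}_\HS$.

\begin{assumption}
\label{as:1}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item There is a compact convex set $\Sigma\subset\C\setminus\{0\}$, with
$1\in\Sigma\ne\{1\}$, that contains the numerical range of $m(x)$ for almost
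every $x$.
\item For $U^\inc=0$, Problem \eqref{eq:problem} has only the zero solution.
\end{enumerate}
\end{assumption}

Both parts hold in the setting of \cite{NLC26}, where the coefficients are
scalar, uniformly positive and piecewise Lipschitz; for (ii) see \cite{HL96}.
Part (i) is assumed throughout. We set $\Lambda:=1+2\max_{z\in\Sigma}|z-1|$, so
that $\norm{\chi}\le\Lambda-1$ and $\norm{m}\le\Lambda$. Generic constants $c,C>0$
depend only on $\Sigma$ and on parameters that are named explicitly. They never
depend on $\Om$, $\kappa$ or the discrete spaces.

We use the following facts from \cite{BCS02,BH03}. Let $\mathbf n$ be the outward
normal. The trace $\gD u:=u\times\mathbf n$ is bounded from $H(\curl,\Om)$ to
$H_\times^{-1/2}(\dv_\Gamma,\Gamma)$. The pairing
$\pair{\zeta}{\xi}:=\int_\Gamma(\zeta\times\mathbf n)\cdot\xi\,ds$ extends to a
bounded bilinear form on that space, and
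\begin{equation}
\label{eq:green}
\int_\Om(\curl u\cdot v-u\cdot\curl v)\,dx=-\pair{\gD u}{\gD v}.
\end{equation}
With $g_\kappa(x):=e^{i\kappa|x|}/(4\pi|x|)$, the layer potentials are
\[
\mathrm{SL}\,\zeta:=(I+\kappa^{-2}\nabla\dv)\,g_\kappa*(\zeta\delta_\Gamma),
\qquad
\mathrm{DL}\,\zeta:=\curl g_\kappa*(\zeta\delta_\Gamma).
\]
Their traces from inside $\Om$ are $\gD\mathrm{SL}=\mathrm V_\kappa$ and
$\gD\mathrm{DL}=\frac12I+\mathrm K_\kappa$. Here $\mathrm V_\kappa$ and
$\mathrm K_\kappa$ are the Maxwell single and double layer operators, which are
bounded on the trace space. No trace norm will enter our estimates.

For a compactly supported distribution $f$ with values in $\C^6$, put
\begin{equation}
\label{eq:G}
Gf:=(\kappa^2\M+\kappa^2I+\nabla\dv)(g_\kappa*f),
\end{equation}
where $\nabla\dv$ acts on each of the two vector components. Since
$\kappa^2\M^2=\curl\curl$ and $\M\nabla\dv=\nabla\dv\M=0$, we have $LGf=GLf=f$.
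We also regard $G$ as an operator on $L^2$, extending $f$ by zero and restricting
$Gf$ to $\Om$. The rest of this section is valid for every bounded open set
$\Om$.

\begin{lemma}
\label{lem:G}
The operators $G$ and $G^*$ map $L^2$ into $X$ and satisfy $LG=LG^*=I$. For all
$f\in L^2$, we have $\im(Gf,f)\ge0$. Moreover, $G=-N+Q$, where
$N=\diag(N_0,N_0)$ with $0\le N_0\le I$, and $Q$ is compact with
$\norm{Q}\le C(\ell+\ell^2)$. For each $\tau\in(0,1]$ there is a splitting
\begin{equation}
\label{eq:split}
Q=Q_1+Q_2,\qquad \norm{Q_1}\le\tau,\qquad
\norm{Q_2}_\HS^2\le C\tau^{-1}(\ell^3+\ell^4).
\end{equation}
In particular, $\norm{G}\le C(1+\ell^2)$. All these constants are absolute.
\end{lemma}

\begin{proof}
The operator $f\mapsto-\nabla\dv(g_0*f)$ has the Fourier symbol
$\xi\xi^\top/|\xi|^2$, so it is an orthogonal projection in $L^2(\R^3)^3$. Let
$N_0$ be its compression to $\Om$, and let $Q:=G+N$. The radial function
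$e:=g_\kappa-g_0$ is Lipschitz, and with $r=|x|$,
\[
4\pi r^2e'(r)=-\int_0^{\kappa r}t\exp(it)\,dt,\qquad
e''=-\kappa^2g_\kappa-2e'/r .
\]
Its distributional Hessian is therefore a function bounded by $C\kappa^2/r$.
Hence $Q$ has a kernel bounded by $C(\kappa|x-y|^{-2}+\kappa^2|x-y|^{-1})$.

For $a>0$, let $Q_1$ correspond to the part $\kappa|x-y|<a$ of this kernel.
Young's inequality gives $\norm{Q_1}\le C(a+a^2)$. Since
$\int_\Om|x-y|^{-2}dy\le C|\Om|^{1/3}$ for all $x$, the remainder satisfies
\[
\norm{Q_2}_\HS^2\le C|\Om|\bigl(\kappa^3/a+\kappa^4|\Om|^{1/3}\bigr)
=C(\ell^3/a+\ell^4).
\]
The choice $a=c\tau$ proves \eqref{eq:split}, and with it compactness. The choice
$a=\ell$ bounds $\norm Q$.

The differential operator in \eqref{eq:G} is formally self-adjoint. Thus $G^*$ is
given by \eqref{eq:G} with $\overline{g_\kappa}$ in place of $g_\kappa$, and
$LG^*=I$. A field $u\in L^2$ with $Lu\in L^2$ belongs to $X$, which gives the
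mapping properties. Finally, $\kappa\M$ is self-adjoint in $L^2(\R^3)^6$. For
$\im k>0$, its resolvent
\[
(\kappa\M-k)^{-1}f=k^{-1}(k\kappa\M+k^2I+\nabla\dv)(g_k*f)
\]
has nonnegative imaginary part. Letting $k\to\kappa$ gives $\im(Gf,f)\ge0$ for
$f\in C_0^\infty(\Om)^6$, and then for all $f\in L^2$ by density.
\end{proof}

\begin{lemma}
\label{lem:static}
Let $P$ be the orthogonal projection onto a closed subspace $Z\subset L^2$, and
let $B_Z:=I+PNP\chi$, acting on $Z$. Then, for all $z\notin\Sigma$,
\begin{equation}
\label{eq:resolvent}
\norm{(z-B_Z)^{-1}}\le\frac1{\dist(z,\Sigma)}+\frac{\Lambda}{\dist(z,\Sigma)^2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $Y$ be the nonnegative square root of $PN|_Z$, and put $J:=YP\chi Y$. For
$\norm u=1$, we have $(Ju,u)=(\chi Yu,Yu)$ and $\norm{Yu}\le1$. The set
$\Sigma-1$ is closed and convex and contains $0$, so it contains the numerical
range of $J$. With $\zeta:=z-1$, it follows that both $\norm{(\zeta-J)^{-1}}$ and
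$|\zeta|^{-1}$ are at most $1/\dist(z,\Sigma)$. Now use
\[
(\zeta-Y^2P\chi)^{-1}=\zeta^{-1}\bigl(I+Y(\zeta-J)^{-1}YP\chi\bigr).\qedhere
\]
\end{proof}

For compactly supported square integrable $f$, the field $Gf$ is the unique
radiating solution of $Lu=f$ in $\R^3$. Problem \eqref{eq:problem} is therefore
equivalent to the volume integral equation \cite[Chap.~9]{CK}, \cite{CDS12}
\begin{equation}
\label{eq:VIE}
AU=U^\inc\quad\text{in }L^2,\qquad A:=I-G\chi=B-Q\chi,\qquad B:=I+N\chi .
\end{equation}
By the two lemmas, $A$ is Fredholm of index zero. So Assumption \ref{as:1}(ii)
holds exactly when $A$ is invertible, and in that case we define
\begin{equation}
\label{eq:beta}
\beta:=2+\norm{A^{-1}} .
\end{equation}
The operator $A^{-1}G$ maps a source in $\Om$ to the field that it generates in
the presence of the scatterer, and $A^{-1}=I+A^{-1}G\chi$. Thus $\beta$ can be
large only if the physical response is large.

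\section{Problem reformulation and discretization}
\label{sec:reform}

We first express the volume operator through boundary operators and derive a
variational problem on $X$. We then introduce the two discrete couplings.

\subsection{Problem reformulation}

For $\Phi=(E,H)$ and $\Psi=(E',H')$ in $X$, define the boundary form
\begin{equation}
\label{eq:c}
\begin{aligned}
\mathsf c(\Phi,\Psi):={}&\pair{\mathrm V_\kappa\gD E}{\gD\overline{E'}}
+\tfrac i\kappa\pair{(\tfrac12I+\mathrm K_\kappa)\gD H}{\gD\overline{E'}}\\
&-\tfrac i\kappa\pair{(\tfrac12I+\mathrm K_\kappa)\gD E}{\gD\overline{H'}}
+\pair{\mathrm V_\kappa\gD H}{\gD\overline{H'}} .
\end{aligned}
\end{equation}
This is the Galerkin form of the interior Calder\'on projector. It is the only
nonlocal form in our couplings.

\begin{lemma}
\label{lem:identity}
For all $\Phi,\Psi\in X$,
\begin{equation}
\label{eq:identity}
\mathsf c(\Phi,\Psi)=(\Phi,L\Psi)-(GL\Phi,L\Psi).
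\end{equation}
\end{lemma}

\begin{proof}
Both sides are continuous on $X\times X$, so we may assume that $\Phi$ is smooth
on $\overline\Om$. In the sense of distributions on $\R^3$,
\[
L(1_\Om\Phi)=1_\Om L\Phi+\kappa^{-1}(i\gD H,\,-i\gD E)\,\delta_\Gamma .
\]
Applying $G$ shows that $F=(F_1,F_2):=\Phi-GL\Phi\in X$ is given in $\Om$ by
\[
F_1=\mathrm{DL}\,\gD E+i\kappa\,\mathrm{SL}\,\gD H,\qquad
F_2=\mathrm{DL}\,\gD H-i\kappa\,\mathrm{SL}\,\gD E .
\]
Since $LF=0$, formula \eqref{eq:green} yields
\[
(F,L\Psi)=(F,\M\Psi)-(\M F,\Psi)
=\tfrac i\kappa\bigl(\pair{\gD F_2}{\gD\overline{E'}}
-\pair{\gD F_1}{\gD\overline{H'}}\bigr).
\]
Inserting the traces of the potentials gives \eqref{eq:c}.
\end{proof}

The identity has two uses. It shows that the Galerkin matrix of $G$ on functions
of the form $L\Phi$ is the sum of a sparse matrix and a boundary element matrix,
which will give the projected coupling. It also allows $\mathsf c$ to be
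estimated in volume norms with constants that do not depend on $\Gamma$. This
gives the conforming coupling, for the following materials.

\begin{assumption}
\label{as:2}
For some $\theta>0$, we have $\re\varepsilon\ge(1+\theta)I$, $\re\mu\ge I$,
$\im\varepsilon\ge0$ and $\im\mu\ge0$ almost everywhere in $\Om$.
\end{assumption}

Under this assumption, constants may also depend on $\theta$. Note that
$\theta<\Lambda$. Set
\[
\sigma:=\frac{\theta}{2\Lambda^2},\qquad s:=1-\sigma,\qquad
\eta:=1+\frac{9\Lambda^2}{\sigma},\qquad T(E,H):=(E,sH),\qquad R:=\M-m .
\]
The conforming coupling seeks $U\in X$ such that
\begin{equation}
\label{eq:conforming}
b(U,V):=\mathsf c(U,TV)+\eta\,(RU,RV)+i\,(RU,V)=(U^\inc,LTV)\qquad\forall V\in X .
\end{equation}
The map $T$ only multiplies one block row of $\mathsf c$ by a positive number.

\begin{theorem}
\label{thm:garding}
Let Assumption \ref{as:2} hold. Then $b(U,V)=b_0(U,V)-(QLU,LTV)$, where
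\begin{equation}
\label{eq:garding}
|b_0(U,V)|\le C\norm U_X\norm V_X,\qquad
\re b_0(U,U)\ge\tfrac\sigma2\norm U^2+\norm{RU}^2\ge c\norm U_X^2 .
\end{equation}
If Assumption \ref{as:1}(ii) also holds, then the operator $\mathcal B$ on $X$
defined by $(\mathcal BU,V)_X=b(U,V)$ is invertible, with
$\norm{\mathcal B^{-1}}\le C\beta(1+\ell^2)$. The solution of
\eqref{eq:conforming} is the restriction to $\Om$ of the solution of
\eqref{eq:problem}.
\end{theorem}

\begin{proof}
\emph{Step 1: the G{\aa}rding inequality.} Let $T'(E,H):=(sE,H)$, so that
$\M T=T'\M$ and $TT'=sI$. Then
\[
LU=\chi U+RU,\qquad LTV=wV+T'RV,\qquad
w:=T'm-T=\chi+\sigma\diag(-\varepsilon,I).
\]
We have $\norm w\le\Lambda$ and $\norm B\le\Lambda$. Since
$U-GLU=BU+NRU-QLU$, Lemma \ref{lem:identity} gives the stated splitting, with the
bounded form
\[
b_0(U,V):=(BU+NRU,\,wV+T'RV)+\eta\,(RU,RV)+i\,(RU,V).
\]
Write $\chi=\diag(\chi_1,\chi_2)$. The electric and magnetic parts of
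$\re(BU,wU)$ satisfy
\begin{align*}
\re\bigl((I+N_0\chi_1)E,(\chi_1-\sigma\varepsilon)E\bigr)
&\ge(\theta-\sigma\Lambda^2)\norm E^2\ge\sigma\norm E^2,\\
\re\bigl((I+N_0\chi_2)H,(\chi_2+\sigma)H\bigr)
&\ge\sigma\norm H^2+\norm{N_0^{1/2}\chi_2H}^2
-\sigma\norm{N_0^{1/2}\chi_2H}\norm H
\ge\tfrac{3\sigma}4\norm H^2 .
\end{align*}
Moreover, $(NRU,T'RU)\ge0$ because $N$ is block diagonal. Therefore
\[
\re b_0(U,U)\ge\tfrac{3\sigma}4\norm U^2-3\Lambda\norm U\norm{RU}+\eta\norm{RU}^2
\ge\tfrac\sigma2\norm U^2+\norm{RU}^2 .
\]
Together with $\norm{\M U}\le\Lambda\norm U+\norm{RU}$, this proves
\eqref{eq:garding}. In particular, $\mathcal B$ is Fredholm of index zero.

\emph{Step 2: a lower bound for $\mathcal B^*$.} Given $r\in L^2$ and $F\in X$
with $LF=0$, let $U:=A^{-1}(F+Gr)$. Then $U=F+G(\chi U+r)$ lies in $X$, and it
satisfies $RU=r$ and $U-GLU=F$. Hence
\begin{equation}
\label{eq:test}
b(U,V)=(F,LTV)+(r,\eta RV-iV),\qquad
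\norm U_X\le C\beta\bigl(\norm F+(1+\ell^2)\norm r\bigr).
\end{equation}
Fix $V\in X$ and put $\omega:=\beta(1+\ell^2)\norm{\mathcal B^*V}_X$. Choosing
$F=0$ and $r=\eta RV-iV$ in \eqref{eq:test} gives $\norm{\eta RV-iV}\le C\omega$.
Next, choose
\[
F=TV-\tfrac12(G+G^*)LTV,\qquad r=-\tfrac s\eta V .
\]
By Lemma \ref{lem:G}, $LF=0$ and $\norm F\le C(1+\ell^2)\norm V_X$. As $G+G^*$ is
self-adjoint,
\[
\im(F,LTV)=\im(TV,\M TV)=s\im(V,\M V).
\]
This cancels the corresponding part of $(r,\eta RV)=-s(V,\M V)+s(V,mV)$, so
\[
\im b(U,V)=s\im(V,mV)-\tfrac s\eta\norm V^2\le-\tfrac s\eta\norm V^2 .
\]
Thus $\norm V^2\le C\omega\norm V_X$. The two bounds combine to
\[
\norm V_X^2\le C\bigl(\norm V^2+\norm{\eta RV-iV}^2\bigr)
\le C\bigl(\omega\norm V_X+\omega^2\bigr),
\]
which implies $\norm V_X\le C\omega$. Since the index is zero, $\mathcal B$ is
invertible with the stated bound.

\emph{Step 3: consistency.} The solution of \eqref{eq:problem} satisfies $RU=0$
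and $U-GLU=AU=U^\inc$ in $\Om$. By Lemma \ref{lem:identity}, it solves
\eqref{eq:conforming}.
\end{proof}

\subsection{Finite element discretization}

Let $X_h\subset X$ be any finite-dimensional space of piecewise polynomial
fields, for example two copies of a N\'ed\'elec space. Element shapes and
polynomial degrees are arbitrary. We call a family $(X_h)$ \emph{dense} if
$\dist_X(\Phi,X_h)\to0$ as $h\to0$ for every $\Phi\in X$. Define
\[
Z_h:=LX_h\subset L^2,
\]
and let $P_h$ be the orthogonal projection onto $Z_h$. Since $\M$ lowers the
degree on each element, $L$ is injective on $X_h$. Since $LG=I$, we have
$P_h\to I$ strongly for every dense family.

The projected coupling seeks $W_h,\Phi_h\in X_h$ such that
\begin{equation}
\label{eq:projected}
\left\{
\begin{aligned}
(LW_h-\Phi_h,L\Psi)+\mathsf c(\Phi_h,\Psi)&=(U^\inc,L\Psi)&&\forall\Psi\in X_h,\\
(L\Phi_h-\chi LW_h,L\Xi)&=0&&\forall\Xi\in X_h,
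\end{aligned}
\right.
\end{equation}
and takes $U_h:=LW_h$ as the approximation of $(E,H)$. The second equation says
that $L\Phi_h=P_h\chi U_h$. By Lemma \ref{lem:identity}, the system is therefore
equivalent to
\begin{equation}
\label{eq:Ah}
A_hU_h=P_hU^\inc,\qquad A_h:=I-P_hGP_h\chi=B_h-P_hQP_h\chi\quad\text{on }Z_h,
\end{equation}
where $B_h:=B_{Z_h}$ is the operator of Lemma \ref{lem:static}. We put
$\beta_h:=2+\norm{A_h^{-1}}$, with $\beta_h=\infty$ if $A_h$ is singular.

The stability of both couplings follows from a standard compactness argument,
which we record with its constant.

\begin{lemma}
\label{lem:stability}
Let $\Pi_h\to I$ strongly, where $\Pi_h$ are orthogonal projections onto
finite-dimensional subspaces $\mathcal H_h$ of a Hilbert space $\mathcal H$. Let
$S_0$ and $S=S_0-K$ be bounded invertible operators on $\mathcal H$, with $K$
compact. Let $S_h=S_{0,h}-\Pi_hK_h$ on $\mathcal H_h$, where
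$K_h:\mathcal H_h\to\mathcal H$, and assume that
\[
\sup_h\norm{S_{0,h}^{-1}}<\infty,\qquad
S_{0,h}^*\Pi_h\to S_0^*\ \text{strongly},\qquad \norm{K-K_h\Pi_h}\to0 .
\]
Then $\norm{S_h^{-1}}\le2\norm{S_{0,h}^{-1}}\norm{S_0}\norm{S^{-1}}$ for all
sufficiently small $h$.
\end{lemma}

\begin{proof}
The first two hypotheses imply $(S_{0,h}^*)^{-1}\Pi_h\to(S_0^*)^{-1}$ strongly.
Multiply on the right by the compact operator $K^*$, take adjoints, and use the
third hypothesis. This gives $K_hS_{0,h}^{-1}\Pi_h\to KS_0^{-1}$ in norm. The
operator $I-KS_0^{-1}$ has the inverse $S_0S^{-1}$. Hence, for small $h$, the
operator $I-K_hS_{0,h}^{-1}\Pi_h$ has an inverse of norm at most
$2\norm{S_0}\norm{S^{-1}}$. If $S_hu=f$, then $y:=f+K_hu$ satisfies
$u=S_{0,h}^{-1}\Pi_hy$ and $(I-K_hS_{0,h}^{-1}\Pi_h)y=f$. The bound follows.
\end{proof}

\begin{theorem}
\label{thm:projected}
Under Assumption \ref{as:1}(i), the projected coupling has the following
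properties.
\begin{enumerate}[label=(\alph*)]
\item If Assumption \ref{as:1}(ii) holds and $(X_h)$ is dense, then there is
$h_\#>0$, depending on the problem and the family, such that $\beta_h\le C\beta$
for all $h<h_\#$.
\item There is $\ell_0=\ell_0(\Sigma)>0$ such that $\ell\le\ell_0$ implies
$\beta,\beta_h\le C$ for every space $X_h$.
\item If $\im\chi\ge\alpha\chi^*\chi$ almost everywhere for some $\alpha>0$, then
$\beta,\beta_h\le3+C(1+\ell^2)/\alpha$ for every space $X_h$.
\end{enumerate}
Whenever $\beta$ and $\beta_h$ are finite,
\begin{equation}
\label{eq:error}
\norm{U-U_h}\le C\beta_h(1+\ell^2)\bigl(\dist(U,Z_h)+\dist(\chi U,Z_h)\bigr).
\end{equation}
\end{theorem}

We call a scatterer \emph{electrically small} in case (b) and \emph{uniformly
absorbing} in case (c). Case (c) includes every material with $\mu=I$ and
$\im\varepsilon$ uniformly positive definite in $\Om$.

\begin{proof}
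Lemma \ref{lem:static} with $z=0$ gives $\norm{B^{-1}},\norm{B_h^{-1}}\le C$.

For (a), apply Lemma \ref{lem:stability} with $S_0=B$, $S_{0,h}=B_h$, $K=Q\chi$
and $K_h=QP_h\chi$. Indeed, $B_h^*P_h=P_h+P_h\chi^*P_hNP_h$ tends strongly to
$B^*$. Also, $P_h\chi^*P_hQ^*\to\chi^*Q^*$ in norm, because $Q^*$ is compact.

Part (b) follows from $\norm Q\le C(\ell+\ell^2)$ by a Neumann series.

For (c), let $A_hu=F$ and $f:=P_h\chi u$, so that $u=F+P_hGf$. By
Lemma \ref{lem:G},
\[
\alpha\norm{\chi u}^2\le\im(\chi u,u)=\im(f,F)-\im(Gf,f)\le\norm{\chi u}\norm F .
\]
Thus $\norm f\le\norm F/\alpha$ and $\norm u\le(1+\norm G/\alpha)\norm F$. The same
computation with $I$ in place of $P_h$ applies to the Fredholm operator $A$.

Finally, \eqref{eq:VIE} and \eqref{eq:Ah} give
\[
A_h(P_hU-U_h)=P_hG\bigl((I-P_h)\chi U+P_h\chi(I-P_h)U\bigr),
\]
which implies \eqref{eq:error}.
\end{proof}

The discrete conforming coupling is the Galerkin method for
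\eqref{eq:conforming} on $X_h$. Let $\Pi_h$ be the $X$-orthogonal projection onto
$X_h$, and let $\mathcal B_h:=\Pi_h\mathcal B|_{X_h}$.

\begin{theorem}
\label{thm:conforming}
Let Assumptions \ref{as:1} and \ref{as:2} hold, and let $(X_h)$ be dense. Then
there is $h_\#>0$ such that, for $h<h_\#$, we have
$\norm{\mathcal B_h^{-1}}\le C\beta(1+\ell^2)$, and the Galerkin solution
$U_h^{\mathrm c}\in X_h$ satisfies
\[
\norm{U-U_h^{\mathrm c}}_X\le C\beta(1+\ell^2)^2\dist_X(U,X_h).
\]
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:stability} on $X$. Take for $S_0$ the operator of $b_0$, for
$S_{0,h}$ its compression to $X_h$, and $K=(LT)^*QL$, $K_h=K|_{X_h}$. The
hypotheses follow from \eqref{eq:garding} and the compactness of $Q$, and
Theorem \ref{thm:garding} bounds $S^{-1}$. The error estimate follows from
Galerkin orthogonality and $\norm{\mathcal B}\le C(1+\ell^2)$.
\end{proof}

\begin{remark}
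Since $\chi U=LU$, the sum of the distances in \eqref{eq:error} is at most
$\sqrt2\,(\dist_X(W,X_h)+\dist_X(U,X_h))$, for any $W\in X$ with $LW=U$. Suppose
that $U,\M U\in H^t(\Om)^6$ with $0<t\le1$. Applying $G$ to a compactly supported
$H^t$ extension of $U$ gives such a $W$, with $W$ and $\M W=W+U$ in $H^t(\Om)^6$.
For lowest-order N\'ed\'elec elements on shape-regular tetrahedral meshes, both
distances are then $O(h^t)$ \cite[Chaps.~22--23]{EG}. So both couplings have the
usual order of convergence. The constant in this approximation estimate may
depend on $\Om$ and on the shape regularity.
\end{remark}

\section{Operator preconditioning}
\label{sec:prec}

Let $(\Psi_k)$ be a finite element basis of $X_h$. Define the sparse matrices
\begin{align*}
\mathbf M_{kl}&:=(L\Psi_l,L\Psi_k),&
(\mathbf M_\chi)_{kl}&:=(\chi L\Psi_l,L\Psi_k),\\
\mathbf J_{kl}&:=(\Psi_l,L\Psi_k),&
\mathbf X_{kl}&:=(\Psi_l,\Psi_k)_X,
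\end{align*}
and let $\mathbf C_{kl}:=\mathsf c(\Psi_l,\Psi_k)$. Only basis functions with
nonzero trace contribute to $\mathbf C$. For two copies of the lowest-order
N\'ed\'elec space, its nonzero block is
\[
\begin{pmatrix}
\mathbf V&\frac i\kappa\mathbf K_+\\[2pt]
-\frac i\kappa\mathbf K_+&\mathbf V
\end{pmatrix}.
\]
Here $\mathbf V$ and $\mathbf K_+$ are the Raviart--Thomas Galerkin matrices of
$\mathrm V_\kappa$ and $\frac12I+\mathrm K_\kappa$ that occur in the Costabel
coupling \cite[Sect.~4]{NLC26}. Eliminating $\Phi_h$ from \eqref{eq:projected}
leaves the matrix
\[
\mathbf A:=\mathbf M-(\mathbf J-\mathbf C)\,\mathbf M^{-1}\mathbf M_\chi ,
\]
which we precondition by $\mathbf M^{-1}$. The product $\mathbf M^{-1}\mathbf A$
represents $A_h$ in the basis $(L\Psi_k)$. Hence GMRES in the
$\mathbf M$-inner product produces residuals $r_n\in Z_h$ with
\begin{equation}
\label{eq:gmres}
\norm{r_n}=\min\bigl\{\norm{p(A_h)r_0}:\ \deg p\le n,\ p(0)=1\bigr\}.
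\end{equation}
Equivalently, one can apply Euclidean GMRES after two-sided preconditioning with
the Cholesky factors of $\mathbf M$.

Let $\varphi$ be a conformal map from $\C\setminus\Sigma$ onto $\{|z|>1\}$ with
$\varphi(\infty)=\infty$, and set $\rho_\Sigma:=1/|\varphi(0)|<1$. For an
interval, the Joukowski map gives
\[
\rho_{[m_-,m_+]}=\frac{\sqrt q-1}{\sqrt q+1},\qquad q=\frac{m_+}{m_-}.
\]
The following lemma shows that a perturbation of type \eqref{eq:split} delays
GMRES by a bounded number of steps and does not change the rate.

\begin{lemma}
\label{lem:poly}
Let $\Sigma\subset\C\setminus\{0\}$ be any compact convex set with more than one
point, and let $\Lambda,\nu\ge0$ and $\rho\in(\rho_\Sigma,1)$. Let $S=S_0-K$ be an
invertible operator on a finite-dimensional Hilbert space. Assume that $S_0$
satisfies the resolvent bound \eqref{eq:resolvent}, and that for each
$\tau\in(0,1]$ there is a splitting $K=K_1+K_2$ with $\norm{K_1}\le\tau$ and
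$\norm{K_2}_\HS^2\le\nu/\tau$. Then for each $n\ge0$ there is a polynomial $p$ with
$\deg p\le n$, $p(0)=1$ and
\[
\norm{p(S)}\le C\bigl(2+\norm{S^{-1}}\bigr)^{C\nu}\rho^n,\qquad
C=C(\Sigma,\Lambda,\rho).
\]
\end{lemma}

\begin{proof}
The closed set $D:=\{z\notin\Sigma:|\varphi(z)|\ge\rho/\rho_\Sigma\}$ is bounded
by an analytic curve, has positive distance from $\Sigma$, and contains $0$ in
its interior. On $D$ we have $\norm{(z-S_0)^{-1}}\le C_0$, where
$C_0=C_0(\Sigma,\Lambda,\rho)\ge1$. Put $\tau:=1/(4C_0)$.

Let $F$ be the part of the singular value decomposition of $K_2$ that belongs to
the singular values $s_1,\dots,s_k$ exceeding $\tau$. Then
\[
k\le\nu/\tau^3,\qquad \sum_{j=1}^ks_j\le\nu/\tau^2,\qquad \norm{K-F}\le2\tau .
\]
Write $S=S_1-F$ with $S_1:=S_0-(K-F)$. By a Neumann series,
$Y(z):=(z-S_1)^{-1}$ exists on $D$ and satisfies $\norm{Y(z)}\le2C_0$. The
functions
\[
d(z):=\det\bigl(I+Y(z)F\bigr),\qquad
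\widetilde Y(z):=\adj\bigl(I+Y(z)F\bigr)\,Y(z)
\]
are holomorphic near $D$. We have $d(\infty)=1$, and
$\widetilde Y(z)=d(z)(z-S)^{-1}$ for large $|z|$.

The modulus of a determinant is the product of all singular values, and the norm
of an adjugate is the product of all but the smallest. The $j$-th singular value
of $I+Y(z)F$ is at most $1+2C_0s_j$ for $j\le k$, and at most $1$ for $j>k$.
Consequently,
\begin{equation}
\label{eq:upper}
|d(z)|\le e^{C\nu},\qquad \norm{\widetilde Y(z)}\le2C_0e^{C\nu}\qquad(z\in D).
\end{equation}
At the origin, $I+Y(0)F=S_1^{-1}S$ has the inverse $I+S^{-1}F$, so
\begin{equation}
\label{eq:lower}
|d(0)|^{-1}\le\prod_{j=1}^k\bigl(1+\norm{S^{-1}}s_j\bigr)
\le\bigl(1+\norm{S^{-1}}\bigr)^k\exp\Bigl(\sum_{j=1}^ks_j\Bigr)
\le\bigl(2+\norm{S^{-1}}\bigr)^{C\nu}.
\end{equation}

Let $\psi(z):=(\varphi(z)/\varphi(0))^n$, which has modulus $\rho^n$ on
$\partial D$. Let $\tilde p$ be the polynomial part of the Laurent expansion of
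the product $d\psi$ at infinity. Then $\deg\tilde p\le n$ and
$d\psi-\tilde p=O(1/|z|)$. In Cauchy's formulas for $\tilde p(S)$ and $\tilde p(0)$
on a large circle, we may therefore replace $\tilde p$ by $d\psi$. Contracting the
circle to $\partial D$, oriented counterclockwise, gives
\[
\tilde p(S)=\frac1{2\pi i}\oint_{\partial D}\psi(z)\widetilde Y(z)\,\mathrm dz,
\qquad
\tilde p(0)=d(0)+\frac1{2\pi i}\oint_{\partial D}\frac{\psi(z)d(z)}{z}\,\mathrm dz .
\]
By \eqref{eq:upper}, both $\norm{\tilde p(S)}$ and $|\tilde p(0)-d(0)|$ are at most
$\delta:=Ce^{C\nu}\rho^n$. If $\delta\le|d(0)|/2$, take $p:=\tilde p/\tilde p(0)$.
Otherwise take $p:=1$. In both cases $\norm{p(S)}\le2\delta/|d(0)|$, and
\eqref{eq:lower} completes the proof.
\end{proof}

\begin{theorem}
\label{thm:gmres}
Let Assumption \ref{as:1}(i) hold, and let $\rho\in(\rho_\Sigma,1)$. There is a
constant $C=C(\Sigma,\rho)$ with the following property. For every $\Om$, every
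$\kappa>0$ and every space $X_h$ with $\beta_h<\infty$, the residuals
\eqref{eq:gmres} of the projected coupling satisfy
\begin{equation}
\label{eq:main}
\norm{r_n}\le C\,\beta_h^{\,C(\ell^3+\ell^4)}\,\rho^n\,\norm{r_0}\qquad(n\ge0).
\end{equation}
If Assumption \ref{as:1}(ii) holds and $(X_h)$ is dense, then $\beta_h$ may be
replaced by $\beta$ for $h<h_\#$, which gives \eqref{eq:count}. For electrically
small or uniformly absorbing scatterers, the factor in front of
$\rho^n\norm{r_0}$ is bounded, for every $X_h$, in terms of $\Sigma$, $\rho$,
$\ell$ and, in the absorbing case, $\alpha$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:poly} on $Z_h$, with $S_0=B_h$ and $K=P_hQP_h\chi$. The
resolvent bound is Lemma \ref{lem:static}. The splitting of $K$ follows from
\eqref{eq:split} with $\tau/\Lambda$ in place of $\tau$, and gives
$\nu=C(\ell^3+\ell^4)$. This proves \eqref{eq:main}. The other statements follow
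from Theorem \ref{thm:projected}. Since $\beta\ge2$, the constant in
$\beta_h\le C\beta$ can be absorbed into the exponent.
\end{proof}

For the conforming coupling, any good approximation of the $H(\curl)$ Gram matrix
can serve as the preconditioner.

\begin{theorem}
\label{thm:gmres2}
Under the hypotheses of Theorem \ref{thm:conforming}, let $h<h_\#$ and let
$\mathbf B$ be the Galerkin matrix of $b$. Let $\mathbf P$ be Hermitian, with
$\lambda^{-1}\mathbf X\le\mathbf P\le\lambda\mathbf X$. There are $\rho<1$ and $C$,
depending only on $\Sigma$, $\theta$ and $\lambda$, such that GMRES for
$\mathbf P^{-1}\mathbf B$ in the $\mathbf P$-inner product satisfies
\[
\norm{r_n}_{\mathbf P}\le C\,(\beta+\ell)^{C(\ell^3+\ell^4)}\,\rho^n\,
\norm{r_0}_{\mathbf P}\qquad(n\ge0).
\]
\end{theorem}

\begin{proof}
Equip $X_h$ with the $\mathbf P$-inner product. Let $S$, $S_0$ and $K$ represent
the forms $b$, $b_0$ and $(QL\,\cdot,LT\,\cdot)$, so that $S=S_0-K$ has the matrix
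$\mathbf P^{-1}\mathbf B$. Compared with the inner product of $X$, the norms,
Hilbert--Schmidt norms and inf-sup constants of these forms change by at most the
factor $\lambda$. By \eqref{eq:garding}, the numerical range of $S_0$ lies in
\[
\Sigma':=\{z:\ \re z\ge c/\lambda,\ |z|\le C\lambda\}.
\]
Hence $\norm{(z-S_0)^{-1}}\le1/\dist(z,\Sigma')$ for $z\notin\Sigma'$. Since $L$
and $LT$ have norm at most $\sqrt2$, \eqref{eq:split} provides the splitting of
$K$, with $\nu=C(\ell^3+\ell^4)$. Theorem \ref{thm:conforming} gives
$2+\norm{S^{-1}}\le C\beta(1+\ell^2)\le(\beta+\ell)^C$. Now apply
Lemma \ref{lem:poly} with $\Sigma'$ and $\rho:=(1+\rho_{\Sigma'})/2$.
\end{proof}

\begin{remark}
\label{rem:cost}
One step for the projected coupling costs one product with $\mathbf C$, two
solves with $\mathbf M$, and sparse products. The matrix $\mathbf M$ does not
depend on the material. For two copies of a N\'ed\'elec space, the variables
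$E\pm iH$ split it into the two real Gram matrices of $\kappa^{-1}\curl\mp I$.
Theorem \ref{thm:gmres} assumes exact matrix entries and exact solves with
$\mathbf M$. This is a real restriction, because $L$ is small on finite element
approximations of free fields, which makes $\mathbf M$ ill-conditioned. The
conforming coupling needs no exact solves. For example, $\mathbf P^{-1}$ may be
the auxiliary space preconditioner of \cite{HX07}. Any dependence of its quality
on $\Om$ or on the mesh then enters through $\lambda$.
\end{remark}

\section{Examples}
\label{sec:examples}

The material of the cuboid in \cite[Sect.~5.1]{NLC26} satisfies
Assumption \ref{as:2}, so both couplings apply to it. The pyramid in
\cite[Sect.~5.2]{NLC26} has $\varepsilon=4$ and $\mu=1/4$. For this material, the
projected coupling has $\rho_\Sigma=3/5$, whatever the number and sharpness of the
points of the star. The two examples below show that $\rho_\Sigma$ cannot in
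general be lowered, and that the scatterer need not be Lipschitz.

\subsection{A cluster of spheroids}

\begin{theorem}
\label{thm:sharp}
Let $q>1$, $\Sigma=[1,q]$ and $\kappa,\ell_*>0$. Take $\varepsilon=qI$ and $\mu=I$
in the scatterer, and $U^\inc=(e_1,e_2)\exp(i\kappa x_3)$. For each $n\ge1$, there
is a connected Lipschitz polyhedron $\Om$ with $\ell\le\ell_*$ such that, for every
dense family $(X_h)$ and all sufficiently small $h$, the residuals
\eqref{eq:gmres} with zero initial guess satisfy
\[
\norm{r_n}\ge\tfrac12\rho_\Sigma^n\norm{r_0}.
\]
Consequently, for this $\Sigma$, no $\rho<\rho_\Sigma$ admits the estimate
\eqref{eq:main} with $C$ independent of $\Om$.
\end{theorem}

\begin{proof}
For an operator $S$ and a vector $u$, the relative GMRES residual at step $n$ is
determined by the normalized Gram matrix
\[
\mathbf G(S,u):=\norm u^{-2}\bigl[(S^ju,S^ku)\bigr]_{j,k=0}^n .
\]
It depends continuously on this matrix wherever the matrix is positive definite.
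We first find a positive definite matrix whose residual is strictly larger than
$\frac12\rho_\Sigma^n$, and then approximate it.

Let $z_0,\dots,z_n$ be the extremal points of the Chebyshev polynomial of degree
$n$ on $[1,q]$, and let $l_j$ be their Lagrange polynomials. The numbers $l_j(0)$
alternate in sign, so interpolating the Chebyshev polynomial gives
\[
a:=\sum_j|l_j(0)|=\tfrac12\bigl(\rho_\Sigma^{-n}+\rho_\Sigma^n\bigr)
\le\rho_\Sigma^{-n}.
\]
Put $v_j:=|l_j(0)|/a$. If $\deg p\le n$ and $p(0)=1$, then
$1\le a\sum_jv_j|p(z_j)|$, and hence $\sum_jv_j|p(z_j)|^2\ge\rho_\Sigma^{2n}$. The
moment matrix $\mathbf G_*$ of the probability measure
$\frac12\delta_1+\frac12\sum_jv_j\delta_{z_j}$ is positive definite, and its
residual is at least $\rho_\Sigma^n/\sqrt2$. We approximate $\mathbf G_*$ in four
steps, each with an arbitrarily small error.

First, move the two end nodes slightly into $(1,q)$, and put
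$t_j:=(z_j-1)/(q-1)\in(0,1)$. On a spheroid with axis $e_1$, the constant field
$e_1$ is an eigenfunction of $N_0$. Its eigenvalue, the depolarization factor,
takes every value in $(0,1)$ as the aspect ratio varies \cite{O45}. Choose
spheroids with factors $t_j$ and volumes $v_j$, and let $\Om$ be a union of
disjoint translates of them. The kernel of $N_0$ is $O(|x-y|^{-3})$, so the
interactions between the spheroids tend to zero in norm as their distances grow.
Let $u_0:=(e_1,e_2)$. Without the interactions, $B$ multiplies the electric part
of $u_0$ by $z_j$ on the $j$-th spheroid and fixes the magnetic part. So
$\mathbf G(B,u_0)$ is as close to $\mathbf G_*$ as we wish.

Second, replace $\Om$ by a connected Lipschitz polyhedron that differs from it by
a set of small measure. For instance, join inscribed convex polyhedra by thin
polyhedral tubes. Multiplication by $1_\Om$ converges strongly when the sets
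converge in measure, so $\mathbf G(B,u_0)$ changes arbitrarily little.

Third, shrink $\Om$ towards the origin. This leaves $\mathbf G(B,u_0)$ unchanged,
while $\ell\to0$, $\norm{A-B}\to0$ and $\sup_\Om|U^\inc-u_0|\to0$. Thus
$\mathbf G(A,U^\inc)$ is close to $\mathbf G_*$. We fix this polyhedron.

Fourth, for any dense family, $A_h^jP_hU^\inc\to A^jU^\inc$ for every $j$. Hence
$\mathbf G(A_h,P_hU^\inc)\to\mathbf G(A,U^\inc)$, which proves the lower bound.

For the last assertion, take $\ell_*=\ell_0$, so that $\beta_h\le C$ by
Theorem \ref{thm:projected}(b). Then \eqref{eq:main} would give
$\rho_\Sigma^n\le C\rho^n$ for all $n$, which is false if $\rho<\rho_\Sigma$.
\end{proof}

\subsection{A non-Lipschitz scatterer}

Now let $\Om$ be an arbitrary bounded open set, possibly with fractal boundary.
In acoustics, such scatterers have recently been treated by volume integral
equations \cite{BHG26}. Let $\Om_h\subset\Om$ be Lipschitz polyhedral open sets
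with $|\Om\setminus\Om_h|\to0$, each meshed by uniformly shape-regular tetrahedra
of diameter at most $h$. We impose no uniform bound on the Lipschitz character,
the area or the topology of $\partial\Om_h$. Let $X_h$ consist of two copies of
the lowest-order N\'ed\'elec space on $\Om_h$. Solve \eqref{eq:projected} on
$\Om_h$, and extend $U_h$ by zero.

\begin{corollary}
Let Assumption \ref{as:1} hold for $\Om$, and let $\ell$ and $\beta$ be the
constants of $\Om$. Then, for all sufficiently small $h$, the discrete problems
are uniquely solvable and the iteration bound \eqref{eq:count} holds. Moreover,
$U_h\to U$ in $L^2(\Om)^6$.
\end{corollary}

\begin{proof}
Let $Z_h\subset L^2(\Om)^6$ consist of the zero extensions of the fields in
$LX_h$. By Lemma \ref{lem:identity} on $\Om_h$, the discrete problem is
\eqref{eq:Ah} for this subspace. The proofs of Theorems \ref{thm:projected} and
\ref{thm:gmres} use no regularity of $\Om$, and they use density only through the
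strong convergence $P_h\to I$. To verify this convergence, let
$f\in C_0^\infty(\Om)^6$. The field $\Phi:=Gf$ is smooth on $\R^3$. Its N\'ed\'elec
interpolant $I_h\Phi$ therefore satisfies $L(\Phi-I_h\Phi)=O(h)$ uniformly on
$\Om_h$. Hence $\dist(f,Z_h)\le\norm f_{L^2(\Om\setminus\Om_h)}+O(h)\to0$, and such
$f$ are dense in $L^2(\Om)^6$.
\end{proof}

\section{Conclusions}
\label{sec:concl}

The boundary matrices of the Costabel coupling suffice to build a FEM-BEM method
without spurious resonances whose GMRES convergence factor is bounded in terms of
the range of the material coefficients alone. The bound is sharp for homogeneous
dielectrics. For passive dielectrics denser than the exterior medium, the same
matrices also give a form on $H(\curl)^2$ that is coercive up to a compact term.
Both results come from estimating the Calder\'on projector in volume norms, through
\eqref{eq:identity}.

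The order $\ell^3+\ell^4$ of the delay in \eqref{eq:count} is not claimed to be
optimal, and the iteration bound is not uniform at high frequency. We have not
analyzed quadrature and compression errors in the projected coupling
(Remark \ref{rem:cost}), and we report no numerical experiments. It also remains
open whether the Costabel matrix itself has an efficient shape-independent
preconditioner.

\end{document}
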